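# ON THE PRICE OF REDUCING THE BAHADUR–KIEFER DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing can bring the empirical and quantile processes closer together, but it moves the empirical distribution function $F_n$. We find the exact asymptotics of the smallest uniform Bahadur–Kiefer distance among all distribution functions within a prescribed Kolmogorov distance $o(n^{-1/2})$ of $F_n$. The levels range over a compact subinterval of $(0,1)$, and the density is positive and Lipschitz near the corresponding quantiles. On Kiefer's scale the optimal trade-off is a polygon with infinitely many sides. We characterize the continuous monotone bounds that estimators can meet on this scale, uniformly in the underlying distribution, and the polygon is not among them. On larger scales a nonlinear estimator is optimal, given an accurate enough pilot density estimator. There, linear smoothers with weights of bounded total variation lose a factor of at least 2, and this factor is sharp.

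*AMS subject classifications.* Primary 62G30; secondary 60F05, 62G20.

*Key words and phrases.* Bahadur–Kiefer representation, quantile process, Kolmogorov distance, linear smoother, modulus of continuity.

## 1. Introduction

Let $F_n$ be the empirical distribution function of $n$ independent observations from a continuous distribution function $F$. For any distribution function $G$ we write $G^{-1}(t)=\inf\{x:G(x)\ge t\}$, and we put $Q=F^{-1}$ and $f=F'$. Regarded as an estimate of $F$, the function $G$ has an empirical process and a quantile process. Their difference is

$$\Delta_n(t;G)=n^{1/2}\{G(Q(t))-t\}-n^{1/2}f(Q(t))\{Q(t)-G^{-1}(t)\}.\tag{1.1}$$

We fix $0<a<b<1$ and call $R_n(G)=\sup_{a\le t\le b}|\Delta_n(t;G)|$ the Bahadur–Kiefer distance of $G$. Let

$$M_n=n^{1/2}\sup_{a\le t\le b}|F_n(Q(t))-t|,\qquad \ell_n=n^{-1/4}(\log n)^{1/2}.$$

Then $M_n\to_{\mathscr D}M=\sup_{a\le t\le b}|B(t)|$, where $B$ is a Brownian bridge. The study of $\Delta_n(t;F_n)$ began with Bahadur (1966). For regular $F$, the work of Kiefer (1970) gives

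$$R_n(F_n)/\ell_n-M_n^{1/2}\to_P0\tag{1.2}$$

[cf. also Deheuvels and Mason (1990)].

Let $\tilde F_n(x)=\int K(u)F_n(x+hu)\,du$ be a kernel smoother. Mack (1987) extended Bahadur's bound to $\tilde F_n$, and Csörgő and Horváth (1995) found that smoothing can improve the rate in (1.2). For a kernel of order $r$ and sufficiently regular $K$ and $F$, they showed that $n^{1/2}h\to\infty$ and $n^{1/2}h^r\to0$ imply

$$\Big(\frac{nh}{2\log 1/h}\Big)^{1/2}R_n(\tilde F_n)\to_{\mathscr D}\|K\|\sup_{a\le t\le b}\frac{|B(t)|}{f^{1/2}(Q(t))},\tag{1.3}$$

where $\|\cdot\|$ is the $L^2$ norm. For representations of smoothed regression and conditional quantiles we refer to Fernandes, Guerre and Horta (2021), He, Pan, Tan and Zhou (2023) and Bagui and Mehra (2025).

The gain in (1.3) is obtained by moving away from the data. We measure this by

$$D_n(G)=n^{1/2}\sup_{-\infty<x<\infty}|G(x)-F_n(x)|.$$

If the bias is small enough, then $D_n(\tilde F_n)$ is of order $(h\log1/h)^{1/2}$. Apart from a logarithm, the bandwidth then cancels from the product $D_n(\tilde F_n)R_n(\tilde F_n)$. Is this a peculiarity of kernels, or must every modification of $F_n$ pay such a price? Do kernels pay more than is necessary? We are led to

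$$R_n^*(\delta)=\inf\{R_n(G):D_n(G)\le\delta\},\tag{1.4}$$

where the infimum is over all distribution functions. They need not be smooth, and they may depend on $F$ as well as on the sample.

We have not found (1.4) in the literature. Bounds on $D_n$ are known for particular estimators [cf. Kiefer and Wolfowitz (1976) and Giné and Nickl (2009)]. Optimization in a tube around $F_n$ is the basis of the taut string method [cf. Davies and Kovac (2004)]. The closest results known to us are those of Lifshits and Setterqvist (2015) and Lifshits and Podchishchailov (2024), who minimize integral functionals of the derivative in a tube around a Wiener path. In (1.4) there need be no derivative. The functional compares values of $G$ at two points whose separation is determined by $G$ itself, and the answer is governed by the orbits of the map $F\circ G^{-1}$.

In Section 2 we determine $R_n^*(\delta_n)$ to first order when $\delta_n\to0$. In Section 3 we ask how much of this optimum is available to estimators, which cannot use $F$, and to linear smoothers. Sections 4 and 5 contain the proofs.

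The proofs borrow three classical ideas. The upper bounds use the infimal convolution of McShane (1934), familiar from approximation by Lipschitz functions [cf. Korneichuk (1991)]. Lemma 5.1 is a local form of the integration device of Vervaat (1972). Lemma 5.2 is an extremal problem of the kind introduced by Stechkin (1967).

## 2. Asymptotics for $R_n^*(\delta_n)$

Let $0<c<c'<a<b<d'<d<1$ and $C_0\ge1$ be fixed. We denote by $\mathscr F$ the class of continuous distribution functions that have a density $f$ on $I=[Q(c),Q(d)]$ satisfying the following conditions:

C.1. $1/C_0\le f(x)\le C_0$ for $x\in I$;

C.2. $|f(x)-f(y)|\le C_0|x-y|$ for $x,y\in I$.

It is enough to construct the competitors in (1.4) locally. Indeed, let $G:[x_1,x_2]\to[0,1]$ be nondecreasing and right-continuous. Using

$$\min\{F_n(x),G(x_1)\}\ \text{ for }x<x_1,\qquad \max\{F_n(x),G(x_2)\}\ \text{ for }x\ge x_2,\tag{2.1}$$

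we continue $G$ from $[x_1,x_2)$ to a distribution function without increasing its distance from $F_n$.

We begin with perturbations of the same size as the distance in (1.2). Let

$$\psi_\theta(x)=\sup_{k=1,2,\dots}\frac{(kx)^{1/2}-2\theta}{k},\qquad x\ge0.$$

This function is continuous and nondecreasing, and it is positive for $x>0$.

**THEOREM 2.1.** *We assume that $F\in\mathscr F$ and that $\delta_n\ge 0$ satisfies*

$$\delta_n/\ell_n\to\theta,\qquad 0\le\theta<\infty.\tag{2.2}$$

*Then, as $n\to\infty$,*

$$R_n^*(\delta_n)/\ell_n-\psi_\theta(M_n)\to_P0,\tag{2.3}$$

*and hence $R_n^*(\delta_n)/\ell_n\to_{\mathscr D}\psi_\theta(M)$. This remains true if the infimum in* (1.4) *is restricted to distributions concentrated on the observations.*

The case $\theta=0$ contains (1.2). The last assertion says that on this scale nothing is gained by making $G$ smooth: it suffices to reweight the data.

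The next result covers larger perturbations that still leave $G$ equivalent to $F_n$ to first order. We write

$$\lambda_n=\frac{\log1/\delta_n}{2\delta_n}.$$

**THEOREM 2.2.** *We assume that $F\in\mathscr F$ and that*

$$\delta_n\to0,\qquad \delta_n/\ell_n\to\infty.\tag{2.4}$$

*Then, as $n\to\infty$,*

$$n^{1/2}R_n^*(\delta_n)/\lambda_n-M_n\to_P0.\tag{2.5}$$

Both results have versions in which the size of the perturbation depends on the sample.

**COROLLARY 2.1.** *We assume that $F\in\mathscr F$.*

(i) *For every $z\ge0$,*

$$\frac{R_n^*(zR_n(F_n))}{R_n(F_n)}\to_P\max_{k=1,2,\dots}\frac{k^{1/2}-2z}{k}.\tag{2.6}$$

(ii) *Let $G_n$ be distribution functions, depending on the sample, with $D_n(G_n)\to_P0$ and $R_n(G_n)=o_P(\ell_n)$. Then, for every $\varepsilon>0$, with probability tending to one,*

$$n^{1/2}D_n(G_n)R_n(G_n)\ge\Big(\frac12-\varepsilon\Big)M_n\log\frac1{D_n(G_n)}.\tag{2.7}$$

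The graph of the limit in (2.6) is a convex polygon whose vertices after $(0,1)$ lie at the heights $(k+1)^{1/2}-k^{1/2}$, $k\ge1$. For instance, halving Kiefer's distance costs asymptotically one quarter of that distance. By (2.7), the trade-off observed for kernels binds every first-order equivalent of $F_n$ that improves Kiefer's rate.

## 3. Asymptotics for estimators and linear smoothers

By an estimator we mean a distribution function that depends measurably on the sample and does not depend on $F$. First we determine which bounds in terms of $M_n$ estimators can guarantee on the scale of Theorem 2.1.

**THEOREM 3.1.** *We assume that $0<\theta<\infty$ and that $\varphi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. There are estimators $G_n$ with $D_n(G_n)\le\theta\ell_n$ and*

$$\lim_{n\to\infty}\sup_{F\in\mathscr F}P_F\{R_n(G_n)>\ell_n(\varphi(M_n)+\varepsilon)\}=0\quad\text{for all }\varepsilon>0\tag{3.1}$$

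*if and only if*

$$\varphi(x_1)+\dots+\varphi(x_k)\ge(x_1+\dots+x_k)^{1/2}-2\theta\tag{3.2}$$

*for all $k\ge1$ and $x_1,\dots,x_k>0$.*

For equal $x_j$, condition (3.2) says precisely that $\varphi\ge\psi_\theta$. Thus the inequalities with unequal $x_j$ express the cost of not knowing $F$. To see their effect, let

$$\bar\psi_\theta(x)=\begin{cases}x/(8\theta),&0\le x\le16\theta^2,\\ x^{1/2}-2\theta,&x\ge16\theta^2.\end{cases}$$

This is a concave majorant of $x^{1/2}-2\theta$ that vanishes at zero. It is therefore subadditive and satisfies (3.2). No other $\varphi\le\bar\psi_\theta$ does so, as we see by taking $k=1$, and then $k=2$ with $x_1+x_2=16\theta^2$. Now $\psi_\theta\le\bar\psi_\theta$, with strict inequality if $0<x<16\theta^2$ and $16\theta^2/x$ is not an integer. Consequently, no estimators attain $\psi_\theta$ in the sense of (3.1).

On the other hand, for each $x_0>0$, (3.2) holds for every majorant of the subadditive function $\psi_\theta(x_0)\lceil x/x_0\rceil$. Hence $\psi_\theta$ is the pointwise infimum of the attainable bounds, and there is no smallest one.

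Under (2.4), ignorance of $F$ costs nothing, provided that $f$ can be estimated well enough.

**THEOREM 3.2.** *We assume that* (2.4) *holds, that $\mathscr F_0\subset\mathscr F$, and that there are density estimators $\hat f_n$ with*

$$\sup_{Q(c')\le x\le Q(d')}|\hat f_n(x)-f(x)|=o_P(n^{-1/2}\lambda_n)\tag{3.3}$$

*uniformly in $F\in\mathscr F_0$. Then there are estimators $G_n$ with $D_n(G_n)\le\delta_n$ and*

$$R_n(G_n)/R_n^*(\delta_n)\to_P1\tag{3.4}$$

*uniformly in $F\in\mathscr F_0$. If $\delta_n=O(n^{-1/6})$, then such $\hat f_n$ exist for $\mathscr F_0=\mathscr F$.*

On a Hölder ball of order $\beta>1$, the usual uniform rate $(n^{-1}\log n)^{\beta/(2\beta+1)}$ gives (3.3) whenever $\delta_n=O(n^{-1/(4\beta+2)})$.

The estimators in Theorem 3.2 are nonlinear, and this cannot be avoided. We call random distribution functions $G_n$ *linear smoothers* if, with probability tending to one,

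$$G_n(x)=\int F_n(y)\,\mu_{n,x}(dy)\quad\text{for all }x\in[Q(a),Q(b)].\tag{3.5}$$

Here the $\mu_{n,x}$ are nonrandom signed measures, measurable in $x$, with total variations bounded uniformly in $n$ and $x$. They may depend on $F$. In particular, both the kernel and the bandwidth may vary with $n$ and $x$. By (2.1), the right side of (3.5) need not be monotone on the whole line.

**THEOREM 3.3.** *We assume that $F\in\mathscr F$ and that* (2.4) *holds.*

(i) *If $G_n$ are linear smoothers with $P\{D_n(G_n)\le\delta_n\}\to1$, then, for every $\varepsilon>0$,*

$$P\{R_n(G_n)\ge(2-\varepsilon)R_n^*(\delta_n)\}\to1.\tag{3.6}$$

(ii) *There are linear smoothers with $P\{D_n(G_n)\le\delta_n\}\to1$ and $R_n(G_n)/R_n^*(\delta_n)\to_P2$.*

The smoothers in (ii) are kernel smoothers on the scale of $F(x)$, with kernels approaching $\frac12e^{-|u|}$. The loss in (3.6) contrasts with density estimation in the supremum norm over Hölder classes, where kernels attain the exact minimax constant [cf. Korostelev and Nussbaum (1999)].

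## 4. Proofs of Theorems 2.1 and 2.2

Let $e_n$ be the empirical process of $n$ independent uniform variables on $(0,1)$. By Komlós, Major and Tusnády (1975), it can be coupled with a Brownian bridge $B$ so that

$$P\{\sup|e_n-B|>n^{-1/2}(C_1\log n+x)\}\le C_2e^{-C_3x},\qquad x>0,$$

with positive absolute constants $C_1,C_2,C_3$. Our assertions involve only the law of the sample for each separate $n$. We may therefore realize all these couplings with the same $B$, and the Borel–Cantelli lemma gives

$$\sup_{0\le t\le1}|e_n(t)-B(t)|=O(n^{-1/2}\log n)\quad\text{a.s.}\tag{4.1}$$

The observations are the images of the uniform variables under $Q$. Thus $e_n(t)=n^{1/2}\{F_n(Q(t))-t\}$ and $M_n\to M>0$ a.s.

Let $\omega(u)=(2u\log1/u)^{1/2}$ and $w(u)=\sup_{|t-s|\le u}|B(t)-B(s)|$.

**LEMMA 4.1.** *Almost surely, $w(u)/\omega(u)\to1$ as $u\downarrow0$, and, for every nondegenerate compact interval $J\subset(0,1)$,*

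$$\sup_{t\in J}\{B(t)-B(t-u)\}/\omega(|u|)\to1\tag{4.2}$$

*as $u\to0$ from either side.*

PROOF. The first statement is Lévy's theorem [cf. Csörgő and Révész (1981), Chapter 1]. In view of it, we need only prove the lower bound in (4.2) for a Wiener process, intervals $J$ with rational endpoints, and $u=\pm1/j$. The supremum then includes at least $j|J|$ independent increments. For $0<\eta<1$ and large $j$, each exceeds $(1-\eta)\omega(1/j)$ with probability at least $j^{-1+\eta}$. The probability that none does is at most $\exp(-|J|j^\eta)$, which is summable. □

We now fix an outcome for which $M>0$ and the conclusions of (4.1) and Lemma 4.1 hold. The arguments in the rest of this section are deterministic. They apply to every sequence $\delta_n$ satisfying the stated conditions, and $F\in\mathscr F$ may vary with $n$.

Since $\omega(xn^{-1/2})/\ell_n\to x^{1/2}$ and $w$ is monotone, for every fixed $A$ we have

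$$|e_n(t)-e_n(s)|\le\ell_n\{(n^{1/2}|t-s|)^{1/2}+o(1)\}\tag{4.3}$$

uniformly in $|t-s|\le An^{-1/2}$. With a distribution function $G_n$ we associate

$$g(t)=n^{1/2}\{G_n(Q(t))-t\},\qquad U(t)=F(G_n^{-1}(t)).$$

Note that $|g-e_n|\le D_n(G_n)$.

**LEMMA 4.2.** *If $D_n(G_n)\to0$, then for large $n$, uniformly in $a\le t\le b$,*

$$g(U(t)-)\le n^{1/2}(t-U(t))\le g(U(t)),\tag{4.4}$$

$$n^{1/2}(t-U(t))=B(t)+o(1),\tag{4.5}$$

$$\Delta_n(t;G_n)=g(t)-n^{1/2}(t-U(t))+O(n^{-1/2}).\tag{4.6}$$

PROOF. At $x=G_n^{-1}(t)$ we have $G_n(x-)\le t\le G_n(x)$. Since $\sup|G_n-F|=O(n^{-1/2})$, it follows that $U(t)-t=O(n^{-1/2})$. Hence $x$ is interior to $I$ and $x=Q(U(t))$, which gives (4.4). As $g\to B$ uniformly, (4.5) follows. Finally, C.1 and C.2 give $t-U(t)=f(Q(t))(Q(t)-x)+O(1/n)$, which is (4.6). □

Both lower bounds come from following an orbit of $U$ across a large increment of $B$.

**LEMMA 4.3.** *If $D_n(G_n)\le\delta_n\to0$ and $k=k(n)$ are positive integers with $k=o(n^{1/2})$, then*

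$$kR_n(G_n)\ge(1+o(1))\,\omega(kMn^{-1/2})-2\delta_n.\tag{4.7}$$

PROOF. Fix $0<\eta<1$ and put $u=kMn^{-1/2}$. There are a sign $s=\pm1$ and an open interval $J'\subset(a,b)$ on which $|B-sM|<\eta M/2$. By (4.2) we can choose $t_0$ in a fixed compact subinterval of $J'$ so that

$$B(t_0)-B(t_0-su)=(1+o(1))\omega(u).$$

Let $t_{j+1}=U(t_j)$. By (4.5), for large $n$ the points $t_0,\dots,t_k$ stay in $J'$, and $|t_k-(t_0-su)|\le\eta u$. By (4.4) and (4.6),

$$g(t_j)-g(t_{j+1})\le R_n(G_n)+O(n^{-1/2}).$$

Summing over $j$ and using (4.1), we obtain

$$\begin{aligned}kR_n(G_n)+O(u)&\ge e_n(t_0)-e_n(t_k)-2\delta_n\\&\ge(1+o(1))\omega(u)-w(\eta u)-2\delta_n-O(n^{-1/2}\log n).\end{aligned}$$

Both $u$ and $n^{-1/2}\log n$ are $o(\omega(u))$, while $w(\eta u)/\omega(u)\to\eta^{1/2}$. Since $\eta$ is arbitrary, (4.7) follows. □

Next we turn an arbitrary real function $\hat G$ into a distribution function concentrated on the observations. Let $u_1<\dots<u_n$ be the uniform order statistics, so that the $Q(u_i)$ are the ordered observations. Put $\pi_0=0$ and $\pi_n=1$. For $0<i<n$, let $\pi_i$ be the point of

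$$[i/n-n^{-1/2}\delta_n,\ i/n+n^{-1/2}\delta_n]\cap[0,1]$$

nearest to $\hat G(Q(u_i))$. We define

$$G_n(x)=\max\{\pi_i:0\le i\le nF_n(x)\}.\tag{4.8}$$

Then $D_n(G_n)\le\delta_n$, and the passage from $\hat G$ to $G_n$ does not use $F$.

**LEMMA 4.4.** *We assume that* (2.2) *holds and that $\hat g(t)=n^{1/2}\{\hat G(Q(t))-t\}$ satisfies, uniformly on a fixed neighbourhood of $[a,b]$,*

$$|\hat g(t)-e_n(t)|\le\delta_n+o(\ell_n),\tag{4.9}$$

$$\hat g(t)-\hat g(s)=o(\ell_n)\quad\text{whenever }t-s=o(n^{-1/2}).\tag{4.10}$$

*Then, uniformly in $a\le t\le b$, the function in* (4.8) *satisfies*

$$\Delta_n(t;G_n)=\hat g(t)-\hat g(t-n^{-1/2}B(t))+o(\ell_n).$$

PROOF. Let $t$ range over a smaller neighbourhood, and put $j=nF_n(Q(t))$. If $j-i>2n^{1/2}\delta_n$, then $\pi_i\le\pi_j$, so such $i$ may be ignored in (4.8). For the remaining $i\le j$,

$$0\le n^{1/2}(t-u_i)=n^{-1/2}(j-i)+e_n(u_i)-e_n(t).$$

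The right side is $O(1)$. Hence $t-u_i\to0$, and the right side is in fact $o(1)$. For $i=j$ it is then $o(\ell_n)$, by (4.3). Now (4.9) and (4.10) give

$$n^{1/2}(\pi_i-t)=\hat g(t)-n^{1/2}(t-u_i)+o(\ell_n).$$

Maximizing over $i$, we get $g(t)=\hat g(t)+o(\ell_n)$. The result follows from Lemma 4.2 and (4.10). □

PROOF OF THEOREM 2.1. Lemma 4.3, applied to near minimizers with each fixed $k$, gives $\liminf R_n^*(\delta_n)/\ell_n\ge\psi$, where $\psi=\psi_\theta(M)>0$.

For the upper bound, choose an integer $m$ with $m\psi>(mM)^{1/2}$. Let $\bar B$ be $B$ truncated at $\pm M$, so that $\bar B=B$ on $[a,b]$. We take $\hat G=F_n$ outside $I$, and define it on $I$ by

$$\hat g(t)=\delta_n+\min_{|k|\le m}\{e_n(t-kn^{-1/2}\bar B(t))+|k|\psi\ell_n\},\tag{4.11}$$

where $k$ runs through the integers. By (4.3), the $k$th term in the minimum is at least

$$e_n(t)+\ell_n\{|k|\psi-(|k|M)^{1/2}+o(1)\}.\tag{4.12}$$

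The term with $k=0$ equals $e_n(t)$, and $|k|\psi-(|k|M)^{1/2}\ge-2\theta$ by the definition of $\psi$. This proves (4.9). Condition (4.10) follows from (4.3) and the continuity of $\bar B$.

By (4.12), for large $n$ the minimum is not attained at $k=\pm m$. Let $a\le t\le b$ and $t'=t-n^{-1/2}B(t)$. Then

$$t'-kn^{-1/2}\bar B(t')=t-(k+1)n^{-1/2}\bar B(t)+o(n^{-1/2}).$$

So the $k$th term for $t'$ and the $(k+1)$st term for $t$ differ by at most $(\psi+o(1))\ell_n$. Using this at the minimizing index for $t'$, and again at that for $t$, we get $|\hat g(t)-\hat g(t')|\le(\psi+o(1))\ell_n$. Lemma 4.4 yields $R_n(G_n)\le(\psi+o(1))\ell_n$. Since $\psi_\theta(M_n)\to\psi$, the proof is complete. □

Under (2.4) we put $L=\log1/\delta_n$. Then $L\le\log n$ for large $n$, and therefore

$$n^{1/2}\delta_n^2/L\to\infty,\qquad\lambda_n\to\infty,\qquad n^{-1/2}\lambda_n\to0.\tag{4.13}$$

**LEMMA 4.5.** *We assume that* (2.4) *holds. Let $I_n=[Q(c_n),Q(d_n)]$, where $c_n$ and $d_n$ have limits in $(c,a)$ and $(b,d)$. Let $H=H_n$ be absolutely continuous on $I_n$, with $\operatorname{ess\,sup}_{I_n}|H'-f|=o(n^{-1/2}\lambda_n)$. For $\eta>0$ put $\kappa=(1+2\eta)n^{-1/2}\lambda_n$ and*

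$$G_n(x)=n^{-1/2}\delta_n+\inf_{y\in I_n}\{F_n(y)+H(x)-H(y)+\kappa|H(x)-H(y)|\},\quad x\in I_n.\tag{4.14}$$

*Then, for large $n$, the continuation* (2.1) *of $G_n$ is a distribution function with $D_n(G_n)\le\delta_n$ and*

$$R_n(G_n)\le(1+2\eta+o(1))Mn^{-1/2}\lambda_n.\tag{4.15}$$

PROOF. We claim that, for large $n$,

$$|e_n(t)-e_n(s)|\le2\delta_n+(1+\eta)\lambda_n|t-s|,\qquad0\le s,t\le1.\tag{4.16}$$

The error in (4.1) is $o(\delta_n)$. Let $u=|t-s|$. If $u\le\delta_n^2/L^2$, then $w(u)=o(\delta_n)$. If $u\ge\delta_n$, then $\lambda_nu\ge L/2\to\infty$. In the remaining range $\log1/u\le(2+o(1))L$, so that, uniformly,

$$w(u)\le(2+o(1))(2\delta_n\lambda_nu)^{1/2}\le(1+o(1))\Big\{\frac{2\delta_n}{1+\eta/2}+\Big(1+\frac\eta2\Big)\lambda_nu\Big\}.$$

These three bounds prove (4.16).

On $I_n$ we have $H(x)-H(y)=(1+o(n^{-1/2}\lambda_n))(F(x)-F(y))$ uniformly. Hence (4.16) implies

$$F_n(x)-F_n(y)\le2n^{-1/2}\delta_n+H(x)-H(y)+\kappa|H(x)-H(y)|.$$

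Thus $G_n\ge F_n-n^{-1/2}\delta_n$ on $I_n$. Taking $y=x$ in (4.14) gives $G_n\le F_n+n^{-1/2}\delta_n$.

Each increment of $G_n$ on $I_n$ lies between $1-\kappa$ and $1+\kappa$ times that of $H$. So $G_n$ is increasing there, and $g$ is Lipschitz on $(c_n,d_n)$ with constant $(1+2\eta+o(1))\lambda_n$. Lemma 4.2 and (4.13) now give (4.15). □

PROOF OF THEOREM 2.2. The upper bound follows from Lemma 4.5 with $H=F$, as $\eta$ is arbitrary. By (4.13) we can choose integers $k$ with $kMn^{-1/2}\sim4\delta_n^2/L$. Then $\omega(kMn^{-1/2})\sim4\delta_n$, and Lemma 4.3 gives

$$R_n^*(\delta_n)\ge(2+o(1))\delta_n/k=(1+o(1))Mn^{-1/2}\lambda_n.\qquad\square$$

PROOF OF COROLLARY 2.1. We have proved (2.3) and (2.5) for a fixed outcome and all admissible sequences $\delta_n$. In particular, $R_n(F_n)=R_n^*(0)\sim\ell_nM^{1/2}$. Taking $\theta=zM^{1/2}$, we get (i).

For (ii), every subsequence has a further subsequence along which $D_n(G_n)\to0$ and $R_n(G_n)/\ell_n\to0$ almost surely. Since $\psi_\theta(M)>0$ for every finite $\theta$, (2.3) forces $D_n(G_n)/\ell_n\to\infty$ along it. Now we apply (2.5) with $\delta_n=D_n(G_n)$. □

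## 5. Proofs of Theorems 3.1–3.3

We keep the construction and the notation of Section 4. As a pilot estimator we use

$$\hat f_n(x)=\frac1n+\frac{F_n(x+n^{-1/3})-F_n(x-n^{-1/3})}{2n^{-1/3}}.\tag{5.1}$$

By C.1, C.2, (4.1) and Lemma 4.1, uniformly in $F\in\mathscr F$,

$$\sup_{Q(c')\le x\le Q(d')}|\hat f_n(x)-f(x)|=O(n^{-1/3}(\log n)^{1/2})\quad\text{a.s.}\tag{5.2}$$

PROOF OF THEOREM 3.1. Let $\delta_n=\theta\ell_n$.

*Necessity.* Let $F$ be uniform on $[0,1]$. Let $\gamma$ be a smooth function with compact support in $(0,1)$ that equals 1 on a neighbourhood of $[c,d]$. For fixed $x>0$ and large $n$, the distribution function

$$F^x(u)=u-n^{-1/2}x\gamma(u),\qquad 0\le u\le 1,$$

belongs to $\mathscr F$. The laws of the sample under $F^x$ and $F$ are mutually contiguous, since the score $\gamma'$ is bounded [cf. van der Vaart (1998), Theorem 7.2 and Example 6.5]. We mark by a superscript $x$ the quantities computed with $F^x$ in place of $F$.

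Fix $x_1,\dots,x_k>0$ and $\eta>0$. By (3.1) and contiguity, the inequalities

$$R_n^{x_j}(G_n)\le\ell_n(\varphi(M_n^{x_j})+\eta),\qquad 1\le j\le k,$$

hold with probability tending to one under $F$. On $[a,b]$ we have $Q^x(t)=t+n^{-1/2}x$, so that $M_n^x\le x+\sup|e_n|$. The event $\sup_{[0,1]}|B|<\eta$ has positive probability. We can therefore fix an outcome in this event, of the kind used in Section 4, and a subsequence along which

$$R_n^{x_j}(G_n)\le\ell_n(\varphi(x_j+\eta)+\eta),\qquad1\le j\le k.\tag{5.3}$$

Let $g$ and $U$ be computed with $F$. If $t=s-n^{-1/2}x\in[a,b]$, then (1.1) and (4.4) give

$$\Delta_n^x(t;G_n)=g(s)-n^{1/2}(t-U(t))\ge g(s)-g(U(t)).\tag{5.4}$$

Put $X=x_1+\dots+x_k$. By (4.1) and (4.2) there is an $s_0$ in a fixed compact subinterval of $(a,b)$ with

$$e_n(s_0)-e_n(s_0-n^{-1/2}X)=\ell_n(X^{1/2}+o(1)).$$

Let $s_j=U(s_{j-1}-n^{-1/2}x_j)$. By (4.5), $|s_k-(s_0-n^{-1/2}X)|\le k\eta n^{-1/2}$ for large $n$. Summing (5.4) and using (4.3), we get

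$$\sum_{j=1}^kR_n^{x_j}(G_n)\ge g(s_0)-g(s_k)\ge\ell_n\{X^{1/2}-(k\eta)^{1/2}-2\theta+o(1)\}.$$

We compare this with (5.3) and let $\eta\downarrow0$ to obtain (3.2).

*Sufficiency.* Fix $\eta>0$ and define

$$\chi(x)=\eta x+\inf\Big\{\sum_{j=1}^k\varphi(x_j):k\ge0,\ x_j>0,\ \sum_{j=1}^kx_j\ge x\Big\},\qquad x\ge0.$$

This function is nondecreasing and subadditive, and $\chi(0)=0$. By (3.2),

$$\max\{\eta x,\ x^{1/2}-2\theta\}\le\chi(x)\le\varphi(x)+\eta x.\tag{5.5}$$

Let $H(y)=\int_0^y\hat f_n$, with $\hat f_n$ from (5.1). It is an increasing homeomorphism of the line. With $A=4/\eta^2$, we put

$$\zeta(v)=n^{1/2}\{F_n(H^{-1}(v))-v\},\qquad\hat\zeta(v)=\inf_{|x|\le A}\{\zeta(v+n^{-1/2}x)+\ell_n\chi(|x|)\},$$

$$\hat G(y)=H(y)+n^{-1/2}\{\hat\zeta(H(y))+\delta_n\}.$$

Then (4.8) defines an estimator $G_n$ with $D_n(G_n)\le\delta_n$.

Let $F\in\mathscr F$, possibly depending on $n$, and put $\tau=H\circ Q$. We have

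$$e_n(t)=n^{1/2}(\tau(t)-t)+\zeta(\tau(t)),\qquad\hat g(t)=n^{1/2}(\tau(t)-t)+\hat\zeta(\tau(t))+\delta_n.$$

By (5.2), $\tau'=1+o(\ell_n)$ almost everywhere on $[c',d']$, uniformly. So $n^{1/2}(\tau(t)-t)$ varies by $o(\ell_n)$ over intervals of length $O(n^{-1/2})$, and $\zeta$ satisfies (4.3) on $\tau([c',d'])$.

We restrict $t$ to a smaller neighbourhood of $[a,b]$, and $v$ to its image under $\tau$. By (4.3) and (5.5),

$$-(2\theta+o(1))\ell_n\le\hat\zeta(v)-\zeta(v)\le0,$$

which gives (4.9). Since $\hat\zeta$ is an infimum of translates of $\zeta$ plus constants, (4.10) holds as well.

For $|x|\ge A$ we have $\chi(|x|)\ge2|x|^{1/2}$. Hence, for large $n$, the infimum defining $\hat\zeta(v)$ is unchanged if $A$ is replaced by $A+M+1$. The monotonicity and subadditivity of $\chi$ now yield

$$|\hat\zeta(v+n^{-1/2}y)-\hat\zeta(v)|\le\ell_n\chi(|y|),\qquad|y|\le M+1.$$

By Lemma 4.4, (5.5) and the continuity of $\varphi$, almost surely

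$$R_n(G_n)\le\ell_n\{\varphi(M_n)+\eta M_n+o(1)\}.$$

As $F$ may vary with $n$, this proves (3.1) with $\varphi(x)+\eta x$ in place of $\varphi(x)$. The laws of $M_n$ are tight and do not depend on $F$. Letting $\eta=\eta(n)\to0$ slowly enough, we get (3.1). □

PROOF OF THEOREM 3.2. Fix $\eta>0$, $c''\in(c',a)$ and $d''\in(b,d')$. We use (4.14) and (2.1) with $H'=\hat f_n$ and $I_n=[F_n^{-1}(c''),F_n^{-1}(d'')]$. If this does not produce a distribution function with $D_n\le\delta_n$, we use $F_n$ instead.

Take any sequence of distributions from $\mathscr F_0$. Every subsequence has a further subsequence along which (3.3) holds almost surely. Along it, Lemma 4.5 and the proof of Theorem 2.2 give

$$1\le R_n(G_n)/R_n^*(\delta_n)\le1+2\eta+o(1)\quad\text{a.s.}$$

Hence $\sup_{F\in\mathscr F_0}P_F\{R_n(G_n)>(1+3\eta)R_n^*(\delta_n)\}\to0$. We obtain (3.4) by letting $\eta=\eta(n)\to0$ slowly enough.

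If $\delta_n=O(n^{-1/6})$, then $n^{-1/3}\log n=O(n^{-1/2}\lambda_n)$, and (5.2) implies (3.3). □

The proof of Theorem 3.3 requires three lemmas. From now on (2.4) holds and $h=\delta_n^2/(4L)$. Then $\lambda_nh=\delta_n/8$, and

$$\omega(h)\sim\delta_n,\qquad n^{1/2}h\to\infty,\qquad n^{1/2}hR_n^*(\delta_n)/\delta_n\to M/8\quad\text{a.s.}\tag{5.6}$$

The first lemma shows that $R_n(G_n)$ controls a weak derivative of $g$, even when $G_n$ is discontinuous.

**LEMMA 5.1.** *We fix an outcome as in Section 4 and assume that $D_n(G_n)\le\delta_n$. Let $q$ be a twice continuously differentiable probability density supported in $[-A,A]$. Then*

$$|B(t)|\,\Big|\int q'(x)g(t+hx)\,dx\Big|\le n^{1/2}hR_n(G_n)+o(\delta_n),$$

*uniformly in $t$ in a compact subset of $(a,b)$, and uniformly over such $q$ with a common bound on $|q'|$ and $|q''|$.*

PROOF. Put $\Phi(v)=h\int_{-\infty}^{(v-t)/h}q$, $S=[t-2Ah,t+2Ah]$ and $\beta=B(t)$. For large $n$ and $s$ in the support of $\Phi'$, both $s$ and $U(s)$ lie in $S$. For $v\in S$, we have $U(s)\le v$ if and only if $s\le v+n^{-1/2}g(v)$. Fubini's theorem therefore gives

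$$\begin{aligned}\int\Phi'(s)(s-U(s))\,ds&=\int_S\{\Phi(v+n^{-1/2}g(v))-\Phi(v)\}\,dv\\&=n^{-1/2}\beta h+\int_S\{\Phi(v+n^{-1/2}g(v))-\Phi(v+n^{-1/2}\beta)\}\,dv.\end{aligned}$$

On $S$ we have $g-\beta=O(\delta_n)$, by (4.1), Lemma 4.1 and (5.6). Also $\Phi''=O(1/h)$, $\Phi'''=O(1/h^2)$ and $n^{-1/2}=o(h)$. By the mean value theorem, the last integrand is

$$n^{-1/2}(g(v)-\beta)\{\Phi'(v)+n^{-1/2}\beta\Phi''(v)+o(n^{-1/2}/h)\}.$$

Since $\int\Phi'=h=o(\delta_n)$ and $\int\Phi''=0$, it follows from (4.6) that

$$n^{1/2}\int\Phi'(s)\Delta_n(s;G_n)\,ds=-\beta\int\Phi''(v)g(v)\,dv+o(\delta_n).$$

The left side is at most $n^{1/2}hR_n(G_n)$ in absolute value, and $\int\Phi''g=\int q'(x)g(t+hx)\,dx$. □

We write $q_y=q(\cdot-y)$ for translates, and $\langle\cdot,\cdot\rangle$ for the inner product in $L^2$.

**LEMMA 5.2.** *Let $\rho,\sigma>0$ and $4\rho\sigma<1$. There are $A>0$ and a smooth probability density $q$, supported in $[-A/2,A/2]$, such that every measurable family $z_x\in L^2[-A,A]$, $|x|\le A$, satisfies at least one of the following:*

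$$\|z_x\|>\rho\quad\text{for some }|x|\le A;\tag{5.7}$$

$$\Big\|q_y-\int q_y'(x)z_x\,dx\Big\|>\sigma\quad\text{for some }|y|\le A/2.\tag{5.8}$$

PROOF. For $p(x)=\exp(-\sigma|x|/\rho)$ we have $\sigma\|p\|+\rho\|p'\|=2(\rho\sigma)^{1/2}<1=p(0)$. By approximation, there are a smooth function $p$ and a smooth probability density $q$, both with compact support, such that

$$\varepsilon=\langle q,p\rangle-\sigma\|p\|-\rho\|p'\|>0.$$

Choose $A$ so that $[-A/2,A/2]$ contains both supports and $A\varepsilon>2\rho\|p\|$.

Suppose that (5.7) and (5.8) both fail, and let $\bar z_y=\int q_y(x)z_x\,dx$. Then $\|\bar z_y\|\le\rho$ and $\|q_y+\partial_y\bar z_y\|\le\sigma$ for $|y|\le A/2$. Hence

$$\frac d{dy}\langle\bar z_y,p_y\rangle=\langle q_y+\partial_y\bar z_y,p_y\rangle-\langle q,p\rangle-\langle\bar z_y,p_y'\rangle\le-\varepsilon$$

on an interval of length $A$. This contradicts $|\langle\bar z_y,p_y\rangle|\le\rho\|p\|$. □

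**LEMMA 5.3.** *For each $N$, let $\xi_1,\dots,\xi_N$ be independent standard normal variables. We assume that each pair $(\xi_i,Y_i)$ is jointly normal with covariance at least 1, and that $\max_i\operatorname{var}Y_i=o(\log N)$. Then*

$$\max_{i\le N}|Y_i|\ge(1-o_P(1))(2\log N)^{1/2}.$$

PROOF. Changing the signs of some pairs, we may assume that $EY_i\ge0$. Write $Y_i=\kappa_i\xi_i+Y_i'$, where $\kappa_i\ge1$ and $Y_i'$ is independent of $\xi_i$. Then $EY_i'\ge0$ and $\operatorname{var}Y_i'\le\operatorname{var}Y_i$.

Let $s=(2\log N)^{1/2}$ and $0<\varepsilon<1/2$. Let $\nu$ count the indices with $\xi_i>(1-\varepsilon)s$, and let $\nu'$ count those among them with $Y_i'<-\varepsilon s$. The variable $\nu$ is binomial with $E\nu\to\infty$, so $\nu/E\nu\to_P1$. Chebyshev's inequality gives $E\nu'=o(E\nu)$. Thus $P\{\nu>\nu'\}\to1$, and on this event some $Y_i$ exceeds $(1-2\varepsilon)s$. □

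PROOF OF THEOREM 3.3. (i) Fix $0<\sigma<1/4$, choose $\rho>1$ with $4\rho\sigma<1$, and take $A$ and $q$ from Lemma 5.2. We may write $B(t)=W(t)-tW(1)$ with a Wiener process $W$. The process

$$Z(t)=\int\{B(F(y))+n^{1/2}F(y)\}\,\mu_{n,Q(t)}(dy)-n^{1/2}t-B(t),\qquad a\le t\le b,$$

is jointly Gaussian with $W$. By (3.5), (4.1) and the bound on the total variations,

$$\sup_{[a,b]}|g-B-Z|=o_P(\delta_n),\qquad\sup_{[a,b]}|Z|\le(1+o_P(1))\delta_n.\tag{5.9}$$

In particular, $P\{|Z(t)|\le2\delta_n\}\to1$ uniformly in $t$. Since $Z(t)$ is normal, this implies

$$\sup_{a\le t\le b}\operatorname{var}Z(t)=o(\delta_n^2).\tag{5.10}$$

Let $J\subset(a,b)$ be a fixed nondegenerate compact interval. Choose $t_1,\dots,t_N\in J$ with spacing $2Ah$ and $N\sim|J|/(2Ah)$. By (5.6), $(2h\log N)^{1/2}\sim\delta_n$. For $\phi\in L^2[-A,A]$ put

$$\xi_i(\phi)=h^{-1/2}\int_{t_i-Ah}^{t_i+Ah}\phi((v-t_i)/h)\,dW(v).$$

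These variables have variance $\|\phi\|^2$ and are independent for different $i$. We define $z_{i,x}\in L^2[-A,A]$ by

$$\langle z_{i,x},\phi\rangle=h^{-1/2}\operatorname{cov}(Z(t_i+hx),\xi_i(\phi)).$$

Suppose that, for infinitely many $n$, the family $z_{i,x}$ satisfies (5.7) for at least $N/2$ indices $i$, say at $x=x_i$. By (5.10), Lemma 5.3 applies to the pairs

$$\xi_i(z_{i,x_i}/\|z_{i,x_i}\|),\qquad Z(t_i+hx_i)/(\rho h^{1/2}).$$

It gives $\sup|Z|\ge(\rho-o_P(1))\delta_n$ along these $n$, contrary to (5.9). Hence, for all large $n$, (5.8) holds for at least $N/2$ indices $i$, say at $y=y_i$.

For these indices let

$$T_i=\int q_{y_i}'(x)(W+Z)(t_i+hx)\,dx,\qquad\phi_i=\int q_{y_i}'(x)z_{i,x}\,dx-q_{y_i}.$$

Integration by parts shows that the contribution of $W$ to $T_i$ is $-h^{1/2}\xi_i(q_{y_i})$. Therefore

$$\operatorname{cov}\big(T_i,\xi_i(\phi_i/\|\phi_i\|)\big)=h^{1/2}\|\phi_i\|>\sigma h^{1/2}.$$

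By (5.10), $\max_i\operatorname{var}T_i=O(h)+o(\delta_n^2)=o(h\log N)$. A second application of Lemma 5.3 yields $\max_i|T_i|\ge(\sigma-o_P(1))\delta_n$.

By (5.9) and $\int q'=0$, replacing $W+Z$ by $g$ changes the $T_i$ by $o_P(\delta_n)$, uniformly in $i$. Lemma 5.1 now gives

$$n^{1/2}hR_n(G_n)/\delta_n\ge\sigma\min_{t\in J}|B(t)|-o_P(1).$$

We may take the maximum of the right side over any finite family of intervals $J$. As the family increases to all such intervals with rational endpoints, $\max_J\min_{t\in J}|B(t)|$ increases to $M$. Letting also $\sigma\uparrow1/4$, we conclude that

$$n^{1/2}hR_n(G_n)/\delta_n\ge M/4-o_P(1).$$

Together with (5.6), this proves (3.6).

(ii) Let $K$ be a smooth symmetric probability density with compact support, and put $\bar K(u)=\int_{|u|}^\infty K$. For $\eta>0$ let $h_1=h/(\|\bar K\|+\eta)^2$. We define

$$G_n(x)=\int K(u)F_n\big(Q(F(x)+h_1u)\big)\,du,\qquad x\in I,$$

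and continue it by (2.1). This is a linear smoother whose $\mu_{n,x}$ are probability measures, and $g(t)=\int K(u)e_n(t+h_1u)\,du$. By (4.1), uniformly on $(c,d)$,

$$g(t)-e_n(t)=\int K(u)\{B(t+h_1u)-B(t)\}\,du+o(\delta_n),$$

$$h_1g'(t)=-\int K'(u)\{B(t+h_1u)-B(t)\}\,du+o(\delta_n).$$

The two integrals are centered normal variables, with variances at most $h_1\|\bar K\|^2$ and $h_1\|K\|^2$. We apply the normal tail bound on a grid of mesh $h_1/\log(1/h_1)$, and Lemma 4.1 between the grid points. This bounds the suprema of their absolute values by $(\|\bar K\|+o_P(1))\omega(h_1)$ and $(\|K\|+o_P(1))\omega(h_1)$, respectively.

Since $\omega(h_1)\sim\delta_n/(\|\bar K\|+\eta)$, we get $P\{D_n(G_n)\le\delta_n\}\to1$. By Lemma 4.2 and (5.6), we also get

$$R_n(G_n)/R_n^*(\delta_n)\le8\|K\|(\|\bar K\|+\eta)+o_P(1).$$

For $K(u)=\frac12e^{-|u|}$ we have $\|K\|=\|\bar K\|=1/2$, and smooth symmetric densities with compact support approach both values. We let $K$ run through such a sequence and let $\eta\to0$, slowly enough with $n$. In view of (i), this proves (ii). □

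## REFERENCES

BAGUI, S. C. and MEHRA, K. L. (2025). Bahadur–Kiefer type representations for smoothed conditional quantile estimators. *Calcutta Statist. Assoc. Bull.* **77** 57–90.

BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

CSÖRGŐ, M. and HORVÁTH, L. (1995). On the distance between smoothed empirical and quantile processes. *Ann. Statist.* **23** 113–131.

CSÖRGŐ, M. and RÉVÉSZ, P. (1981). *Strong Approximations in Probability and Statistics.* Academic Press, New York.

DAVIES, P. L. and KOVAC, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

DEHEUVELS, P. and MASON, D. M. (1990). Bahadur–Kiefer-type processes. *Ann. Probab.* **18** 669–697.

FERNANDES, M., GUERRE, E. and HORTA, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* **39** 338–357.

GINÉ, E. and NICKL, R. (2009). An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probab. Theory Related Fields* **143** 569–596.

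HE, X., PAN, X., TAN, K. M. and ZHOU, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* **232** 367–388.

KIEFER, J. (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 299–319. Cambridge Univ. Press.

KIEFER, J. and WOLFOWITZ, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

KORNEICHUK, N. (1991). *Exact Constants in Approximation Theory.* Cambridge Univ. Press.

KOROSTELEV, A. and NUSSBAUM, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

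LIFSHITS, M. and PODCHISHCHAILOV, A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.

LIFSHITS, M. and SETTERQVIST, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

MACK, Y. P. (1987). Bahadur's representation of sample quantiles based on smoothed estimates of a distribution function. *Probab. Math. Statist.* **8** 183–189.

MCSHANE, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40** 837–842.

STECHKIN, S. B. (1967). Best approximation of linear operators. *Math. Notes* **1** 91–99.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VERVAAT, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete* **23** 245–253.
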